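# Can the Excess Risk of Transformer Filters Be Bounded More Simply?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer trained on the outputs of many dynamical systems can predict the outputs of an unknown one. Balim, Du, Oymak and Ozay support this method with an excess risk bound of order $1/\sqrt{MT}$ for $M$ trajectories of length $T$. In this work, we give a short proof that writes the training loss as a bounded martingale plus a Lipschitz function of the Gaussian noise. The original proof uses three conditions that its hypotheses do not imply. Under these conditions we recover the original inequality in full, with an explicit constant. Without them, the same argument gives a corrected bound. Finally, we show that the original inequality is false if any one of the three is dropped.

**Index Terms:** Filtering, in-context learning, concentration of measure.

## I. Introduction

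Classical filters predict the output of a dynamical system from a model of it. When no model is available, one can instead train a sequence predictor on related systems. Balim, Du, Oymak and Ozay [1] do this with a transformer, which they call a meta-output-predictor (MOP). Their main theorem bounds its excess risk.

Their proof conditions on bounded noise and builds a Doob martingale for each trajectory. It converts the resulting tail bounds into sub-Gaussian estimates, concentrates again across trajectories, and tracks the effect of the conditioning through a covering argument. In this work, we look for a more direct route.

**Contributions:** We observe that the average one-step conditional loss is a Lipschitz function of the noise. Gaussian concentration therefore handles all trajectories and times at once, under the original noise distribution. What remains is a martingale whose increments are bounded simply because the loss is. This removes the Doob martingales, the sub-Gaussian conversion and the conditioning of the training data. It also saves a factor $\sqrt{\log(4MT/\delta)}$ in the robustness term.

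We do not prove [1, Theorem 1] as printed, because **that statement is false**. Corollary 1 proves its exact inequality under the three conditions that the original proof uses, and Proposition 1 shows that none of them can be omitted. Theorem 1 gives a corrected bound that needs none of them.

**Related Work:** The argument in [1] extends that of Li et al. [2] for the multitask risk of a fixed collection of tasks. Tang et al. [3] reuse it for selective state-space models. Applying Hoeffding's inequality to whole trajectories, as in [4], is shorter but gains nothing from $T$. The distinction between multitask risk and risk on a new task, which underlies our first counterexample, is well known [5].

Our ingredients also have precedents. Separating a martingale from the path-dependent conditional risk is standard in online learning and forecasting [6], [7]. Concentration for contractive or incrementally stable systems is developed in [8], [9]. Extending a Lipschitz function from a set of high probability appears in [10]. Our contribution is to combine these ideas for a loss that need not even be continuous in the true output.

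## II. Problem Setup

Consider a class of systems of the form

$$
x_{t+1}=f(x_t)+w_{t+1},\qquad y_t=g(x_t)+v_t,\qquad x_0=0,
$$

where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, $f(0)=0$, $g(0)=0$, and $g$ is $L_g$-Lipschitz. System $\mathcal S_i$ is driven by noises $w_{i,t}\sim N(0,\sigma_{w,i}^2I_n)$ and $v_{i,t}\sim N(0,\sigma_{v,i}^2I_m)$, all independent given the systems. Throughout the class, $0<\sigma_{w,i}\le\sigma_w$ and $0<\sigma_{v,i}\le\sigma_v$.

**Assumption 1 (Stability).** There are $C_\rho>0$ and $\rho\in[0,1)$ such that two state trajectories of any one system, driven by the same noise after time $\tau$, satisfy
$$\|x_t-x_t'\|\le C_\rho\rho^{t-\tau}\|x_\tau-x_\tau'\|\qquad (t\ge\tau).$$
Write $L_\rho:=C_\rho/(1-\rho)$.

The source systems $\mathcal S_i\sim\mathcal D_i$, $1\le i\le M$, are independent, and the target $\mathcal S_0$ has law $\mathcal D_{sys}:=M^{-1}\sum_i\mathcal D_i$. The setting of [1] is $\mathcal D_1=\dots=\mathcal D_M$. Point masses $\mathcal D_i$ give the multitask setting of [2].

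Let $\mathcal A$ be a class of predictors acting on prompts $\mathcal Y_{t-1}:=y_{0:t-1}$. The loss $\ell$ takes values in $[0,B]$ and is $L_\ell$-Lipschitz in its second argument. The MOP $\widehat{\mathtt{TF}}$ minimizes over $\mathcal A$ the training loss

$$
\hat{\mathcal L}(\mathtt{TF}):=\frac1{MT}\sum_{i=1}^M\sum_{t=1}^T\ell_{i,t},
\qquad \ell_{i,t}:=\ell\big(y_{i,t},\mathtt{TF}(\mathcal Y_{i,t-1})\big).
$$

As in [1], we take measurability and the existence of minimizers for granted.

## III. Theoretical Guarantees

### A. Preliminaries

**Definition 1 (Distance and Covering Number).** Let

$$
\mu(\mathtt{TF},\mathtt{TF}'):=\sup\frac{\|\mathtt{TF}(\mathcal Y_{t-1})-\mathtt{TF}'(\mathcal Y_{t-1})\|}{\max_{j<t}\|w_j\|+\max_{j<t}\|v_j\|},
$$

where the supremum runs over systems, noise sequences and $1\le t\le T$. Let $\mathcal N(\mathcal A,\mu,\eta)$ be the least number of closed $\eta$-balls with centers in $\mathcal A$ that cover $\mathcal A$.

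**Definition 2 (Admissible Radii).** Fix $\delta\in(0,1)$ and radii $\bar w,\bar v$. A noise pair $(w,v)$ is *small* if $\|w\|\le\bar w$ and $\|v\|\le\bar v$. Let $\mathcal B$ be the event that all source noise pairs at times $0,\dots,T$ are small. The radii are *admissible* if $\mathbb P(\mathcal B)\ge1-\delta/2$ for every choice of $M$ systems from the class.

Write $\mathbb E_t'$ for expectation over $(w_t,v_t)$ alone, conditioned on this pair being small.

**Assumption 2 (Transformer Robustness).** There is $K\ge0$ with the following property. Take any $\mathtt{TF}\in\mathcal A$ and two trajectories of one system whose noise pairs are small and differ only at a time $\tau<t$. Then

$$
\mathbb E_t'\big|\ell(y_t,\mathtt{TF}(\mathcal Y_{t-1}))-\ell(y_t,\mathtt{TF}(\mathcal Y'_{t-1}))\big|
\le\frac{KL_\ell}{t-\tau}\sum_{j=\tau}^{t-1}\|y_j-y_j'\|. \tag{1}
$$

This is the assumption of [1], and we call it the *fixed-label* form. The *moving-label* form has $y_t'$ in place of $y_t$ in the second loss. We treat both.

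The main proof uses two textbook inequalities [11], valid for every $u>0$.

- **Azuma–Hoeffding.** If $d_1,\dots,d_k$ are martingale differences with $|d_j|\le b$, then $\mathbb P\big(|k^{-1}\sum_jd_j|>b\sqrt{2u/k}\big)\le2e^{-u}$.
- **Gaussian concentration.** If $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F-\mathbb EF>\lambda\sqrt{2u})\le e^{-u}$, and likewise for $-F$.

Applying the second to the norms of the at most $4MT$ noise vectors shows that the following radii are always admissible:

$$
(\bar w,\bar v)=\Big(\sqrt{\max(n,m)}+\sqrt{2\log(8MT/\delta)}\Big)(\sigma_w,\sigma_v). \tag{2}
$$

### B. Performance Guarantees

Let $\mathcal L_{\mathcal S}(\mathtt{TF})$ be the expected loss on system $\mathcal S$, averaged over $1\le t\le T$. Let $\mathtt{TF}^\star$ minimize $\mathcal L:=\mathbb E\,\mathcal L_{\mathcal S_0}$ over $\mathcal A$, and put
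$$\mathrm{Risk}(\widehat{\mathtt{TF}}):=\mathcal L(\widehat{\mathtt{TF}})-\mathcal L(\mathtt{TF}^\star).$$
The effect of sampling the systems is measured by

$$
V:=\max_{1\le i\le M}\ \sup_{\mathtt{TF}\in\mathcal A}\ \operatorname{ess\,sup}\big|\mathcal L_{\mathcal S_i}(\mathtt{TF})-\mathbb E\,\mathcal L_{\mathcal S_i}(\mathtt{TF})\big|\le B.
$$

**Theorem 1.** *Let Assumption 1 hold, and let Assumption 2 hold at admissible radii $\bar w,\bar v$. Set $\kappa=L_\rho$ for the fixed-label form and $\kappa=0$ for the moving-label form. For $\eta>0$, define*

$$
\Lambda:=\kappa B+3KL_\ell(L_gL_\rho\sigma_w+\sigma_v)\log T,\qquad u:=\log\frac{24\,\mathcal N(\mathcal A,\mu,\eta)}{\delta}.
$$

*Then, with probability at least $1-\delta$,*

$$
\mathrm{Risk}(\widehat{\mathtt{TF}})\le\frac32B\delta+2L_\ell\eta(\bar w+\bar v)+\big(B+\Lambda+V\sqrt T\big)\sqrt{\frac{8u}{MT}}. \tag{3}
$$

The proof in [1] relies on the following three conditions.

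- **(C1)** $V=0$, which holds for instance when the source systems are fixed. The martingale in Step (i) of [1] reveals only the noise, so it ends at the empirical loss only if the system is held fixed. The average of its starting values is nevertheless identified, up to truncation, with the target risk.
- **(C2)** Assumption 2 holds in moving-label form. The increments of that martingale involve resampling the noise at time $\tau$, which changes $y_t$ as well as the prompt.
- **(C3)** The radii $(\bar w,\bar v)=\sqrt{3\log(4MT/\delta)}\,(\sigma_w,\sigma_v)$ are admissible. Step (iii) of [1] infers this from $MT\ge3\max(\sqrt n,\sqrt m)$, which is not enough. Comparison with (2) shows that $\log(4MT/\delta)\ge15\max(n,m)$ is enough.

**Corollary 1 (The Bound of [1]).** *Under Assumption 1 and (C1)–(C3), for every $\epsilon>0$, with probability at least $1-\delta$,*

$$
\mathrm{Risk}(\widehat{\mathtt{TF}})\le12B\delta+4L_\ell\epsilon+\bar B\sqrt{\frac{\log(4\mathcal N(\mathcal A,\mu,\epsilon')/\delta)}{cMT}}, \tag{4}
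$$

*where $c=1/6$ and*

$$
\bar B:=2B+7KL_\ell(L_gL_\rho\sigma_w+\sigma_v)\sqrt{\log(4MT/\delta)}\,\log T,\qquad
\epsilon':=\frac{\epsilon}{(\sigma_w+\sigma_v)\sqrt{\log(4MT/\delta)}}.
$$

*Proof.* Take $\eta=\epsilon'$ and $V=\kappa=0$ in (3). Then $2\eta(\bar w+\bar v)=2\sqrt3\,\epsilon\le4\epsilon$, $B+\Lambda\le\bar B/2$, and $u\le3\log(4\mathcal N(\mathcal A,\mu,\epsilon')/\delta)$. ∎

### C. Proof of the Main Theorem

Fix $\mathtt{TF}$ and, for now, the source systems. The blocks $z_{i,t}:=(w_{i,t}/\sigma_{w,i},\,v_{i,t}/\sigma_{v,i})$ form a standard Gaussian vector $z$. To *clip* a noise pair is to project its components onto the balls of radii $\bar w$ and $\bar v$. Clipping fixes small pairs and does not increase distances.

Let $h_{i,t}\in[0,B]$ be $\mathbb E_t'\ell_{i,t}$, evaluated with the noise at times $0,\dots,t-1$ clipped. Define

$$
F(z):=\frac1{MT}\sum_{i=1}^M\sum_{t=1}^Th_{i,t}.
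$$

**Lemma 1.** *For $T\ge2$, the function $F$ is $\Lambda/\sqrt{MT}$-Lipschitz.*

*Proof.* Move one block $z_{i,\tau}$ by a distance $r$. Only the terms $h_{i,t}$ with $t>\tau$ can change. By Assumption 1, the two clipped trajectories satisfy

$$
\|x_j-x_j'\|\le C_\rho\rho^{j-\tau}\sigma_{w,i}\,r\quad(j\ge\tau),
\qquad
\sum_{j=\tau}^{t-1}\|y_j-y_j'\|\le(L_gL_\rho\sigma_w+\sigma_v)\,r.
$$

In the moving-label case, Assumption 2 now bounds the change in $h_{i,t}$ by

$$
KL_\ell(L_gL_\rho\sigma_w+\sigma_v)\,\frac r{t-\tau}. \tag{5}
$$

In the fixed-label case, which Corollary 1 does not need, we must add the cost of replacing $y_t$ by $y_t'$ with the prediction held fixed. This is at most $B$ times the total variation distance between the laws of $a+w_t$ and $a'+w_t$ under $\mathbb E_t'$, where $a=f(x_{t-1})$ and $a'=f(x_{t-1}')$. The conditioned density of $w_t$ is radial and nonincreasing, so the distance is attained on the half-space of points closer to $a$. With $e$ a unit vector parallel to $a-a'$, it equals

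$$
\mathbb P\Big(|\langle w_t,e\rangle|\le\tfrac12\|a-a'\|\ \Big|\ \|w_t\|\le\bar w\Big)
\le\frac{2\|a-a'\|}{\sqrt{2\pi}\,\sigma_{w,i}}\le C_\rho\rho^{t-\tau}r.
$$

Here we used $\mathbb P(\|w_t\|\le\bar w)\ge1/2$ and $a-a'=x_t-x_t'$. Thus this case adds $BC_\rho\rho^{t-\tau}r$ to (5).

Sum over $t$, using $\sum_{k=1}^T1/k\le3\log T$. In either case $F$ changes by at most $\Lambda r/(MT)$. Since $F$ depends only on the $MT$ blocks with $0\le\tau<T$, changing them one at a time and applying Cauchy–Schwarz gives

$$
|F(z)-F(z')|\le\frac\Lambda{MT}\sum_{i}\sum_{\tau<T}\|z_{i,\tau}-z'_{i,\tau}\|\le\frac\Lambda{\sqrt{MT}}\|z-z'\|.\qquad∎
$$

*Proof of Theorem 1.* We may assume that $\mathcal N:=\mathcal N(\mathcal A,\mu,\eta)$ is finite.

**Step (i): Bound $|\hat{\mathcal L}-\mathcal L|$ for one predictor.** Keep the systems fixed, and put $\bar{\mathcal L}:=\mathbb E\hat{\mathcal L}=M^{-1}\sum_i\mathcal L_{\mathcal S_i}$. Let $I_{i,t}$ be the indicator that the noise pairs of system $i$ at times $0,\dots,t$ are all small. Define

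$$
D:=\frac1{MT}\sum_{i=1}^M\sum_{t=1}^TI_{i,t}\,(\ell_{i,t}-h_{i,t}).
$$

Each summand depends only on $z_{i,0:t}$ and lies in $[-B,B]$. Its mean over $z_{i,t}$ is zero: it vanishes if an earlier pair is not small, and otherwise this is the definition of $h_{i,t}$. Ordered by $t$ and then by $i$, the summands are therefore martingale differences.

The quantity $\hat{\mathcal L}-D-F$ is the average of the terms $(1-I_{i,t})(\ell_{i,t}-h_{i,t})$. It vanishes on $\mathcal B$ and always lies in $[-B,B]$. Taking expectations gives $|\bar{\mathcal L}-\mathbb EF|\le B\delta/2$.

Apply Azuma–Hoeffding to $D$ and Gaussian concentration to $F$. On $\mathcal B$, outside an event of probability at most $4e^{-u}$,

$$
|\hat{\mathcal L}-\bar{\mathcal L}|\le\frac{B\delta}2+|D|+|F-\mathbb EF|\le\frac{B\delta}2+(B+\Lambda)\sqrt{\frac{2u}{MT}}.
$$

For $T=1$, the same bound on $|\hat{\mathcal L}-\bar{\mathcal L}|$ follows directly from Azuma–Hoeffding for the $M$ independent losses.

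Now let the systems be random. Then $\bar{\mathcal L}-\mathcal L$ is an average of $M$ independent centered variables bounded by $V$. Its absolute value exceeds $V\sqrt{2u/M}$ with probability at most $2e^{-u}$. Hence on $\mathcal B$, outside an event of probability at most $6e^{-u}$,

$$
|\hat{\mathcal L}(\mathtt{TF})-\mathcal L(\mathtt{TF})|\le\alpha:=\frac{B\delta}2+\big(B+\Lambda+V\sqrt T\big)\sqrt{\frac{2u}{MT}}. \tag{6}
$$

**Step (ii): Bound the risk of the minimizer.** Fix a minimal $\eta$-cover. With probability at least $1-\delta/2-6(\mathcal N+1)e^{-u}\ge1-\delta$, the event $\mathcal B$ occurs and (6) holds for $\mathtt{TF}^\star$ and for every center. We work on this event.

Choose a center $\mathtt{TF}'$ within $\eta$ of $\widehat{\mathtt{TF}}$. On any trajectory with small noise, their losses differ by at most $\beta:=L_\ell\eta(\bar w+\bar v)$. This covers every training trajectory, and it covers a target trajectory with probability at least $1-\delta/2$. Therefore

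$$
\mathcal L(\widehat{\mathtt{TF}})-\frac{B\delta}2
\le\mathcal L(\mathtt{TF}')+\beta
\le\hat{\mathcal L}(\mathtt{TF}')+\alpha+\beta
\le\hat{\mathcal L}(\widehat{\mathtt{TF}})+\alpha+2\beta.
$$

Finally, $\hat{\mathcal L}(\widehat{\mathtt{TF}})\le\hat{\mathcal L}(\mathtt{TF}^\star)\le\mathcal L(\mathtt{TF}^\star)+\alpha$. The excess risk is thus at most $2\alpha+2\beta+B\delta/2$, which is (3). ∎

## IV. Systems for Which the Original Bound Fails

This section explains why the original statement needs amending. It is not used in the proof above.

**Proposition 1.** *Fix any $c>0$ and any one of (C1)–(C3). There is an instance in which the other two conditions hold and (4) fails with probability greater than $\delta$. The instance satisfies all hypotheses of [1, Theorem 1]: the systems are i.i.d., Assumption 1 holds, (1) holds at all radii, and $MT\ge3\max(\sqrt n,\sqrt m)$.*

*Proof.* All three examples use $\ell(y,p)=\min\{1,\|y-p\|\}$, so $B=L_\ell=1$. The first two are scalar, and their class $\mathcal A$ consists of two constant predictors, which a transformer realizes through its output bias. In those two, $K=0$, $\bar B=2$ and $\mathcal N\le2$. As $T\to\infty$, (C3) then holds and the right side of (4) tends to $12\delta+4\epsilon$, uniformly over the dynamics.

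**Without (C1): random systems.** Fix an odd $M$. Take $f=0$, $g(x)=s|x|$ and unit noise variances. The sign $s\in\{\pm1\}$ equals $1$ with probability $1/2+q$, where $q=1/(8\sqrt M)$. Let $\mathcal A=\{+1,-1\}$. Earlier noise does not affect $y_t$, so (C2) holds.

The function $\psi(a):=\mathbb E\min\{1,|a+v|\}=\int_0^1\mathbb P(|a+v|>b)\,db$ is even and strictly increasing in $|a|$. On a system with sign $s$, predicting $s$ therefore beats predicting $-s$ by the numerical constant
$$\gamma:=\mathbb E\big[\psi(|w|+1)-\psi(|w|-1)\big]\in(0,1].$$
So the predictor $-1$ has excess risk $2q\gamma=\gamma/(4\sqrt M)$.

By the law of large numbers, $\widehat{\mathtt{TF}}$ is the majority source sign with probability tending to one as $T\to\infty$. Each sign has Kullback–Leibler divergence at most $4q^2$ from a fair sign. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the majority is negative with probability at least $1/2-q\sqrt{2M}>1/4$. Taking $\delta=\epsilon=\gamma/(100\sqrt M)$ and $T$ large contradicts (4).

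**Without (C2): slow mixing.** Let $M=1$, let $T$ be a multiple of four, and let $\mathcal A=\{0,1\}$. Use the single system
$$f(x)=\rho x,\qquad g(x)=\min\{1,(x-\sqrt T)_+\},\qquad\sigma_w=1,$$
so that $V=0$. Put $\delta=\epsilon=\mathbb P(G>8)/2$, where $G$ is standard normal.

First consider the limiting parameters $(\rho,\sigma_v)=(1,0)$. Then $x_t$ is a Gaussian random walk and $\ell(y_t,1)-\ell(y_t,0)=1-2y_t$. Since $\mathbb Ey_t\le\mathbb P(G>1)<1/4$, we have $\mathcal L(1)-\mathcal L(0)>1/2$.

With probability $2\delta$, we have $x_{T/4}>4\sqrt T$. Independently, by Kolmogorov's maximal inequality, the walk stays within $2\sqrt T$ of $x_{T/4}$ from time $T/4$ to time $T$ with probability at least $13/16$. When both occur, $y_t=1$ throughout that interval. Hence $\mathbb P(\hat{\mathcal L}(1)<\hat{\mathcal L}(0))>\delta$.

For fixed $T$ and $z$, the losses are continuous in $(\rho,\sigma_v)$. By bounded convergence and Fatou's lemma, both strict inequalities persist for some $\rho<1$ and $\sigma_v>0$. The excess risk then exceeds $1/2$ with probability greater than $\delta$. Since $16\delta<1/2$, this contradicts (4) for large $T$.

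**Without (C3): high dimension.** Let $T=n=1$ and $m=M^2/9$, with $M\to\infty$ through multiples of three. Use the single system with $f=0$, $g=0$ and $\sigma_w=\sigma_v=1/m$. Fix a unit vector $e$, and let $\mathcal A$ consist of

$$
\mathtt{TF}_0(\mathcal Y_t)=\tfrac12\sqrt m\,\|y_t\|\,e
\quad\text{and}\quad
\mathtt{TF}_Z(\mathcal Y_t)=\sqrt m\,\operatorname{dist}(y_t,Z)\,e,
$$

where $Z$ ranges over the $M$-dimensional subspaces of $\mathbb R^m$. Then $V=0$, and both forms of Assumption 2 hold with $K=\sqrt m$. Also $\bar B=2$, because $\log T=0$.

Take $\delta=1/100$ and $\epsilon=2\sqrt{\log(4M/\delta)/m}$. Then $\epsilon'=\sqrt m\ge\mu(\mathtt{TF}_0,\mathtt{TF}_Z)$ for every $Z$. Thus $\mathcal N=1$, and the right side of (4) tends to $0.12$.

The labels satisfy $\mathbb E\|y_1\|\le m^{-1/2}\to0$. The variables $m\|y_0\|^2$ and $m\operatorname{dist}(y_0,Z)^2$ have laws $\chi_m^2/m$ and $\chi_{m-M}^2/m$, which concentrate at $1$. Hence $\mathcal L(\mathtt{TF}_0)\to1/2$, and $\mathcal L(\mathtt{TF}_Z)\to1$ uniformly in $Z$.

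Likewise, $\hat{\mathcal L}(\mathtt{TF}_0)\to1/2$ in probability. In contrast, $\hat{\mathcal L}(\mathtt{TF}_Z)\to0$ in probability when $Z$ is the span of the training prompts. With probability tending to one, the minimizer is therefore some $\mathtt{TF}_Z$, whose excess risk tends to $1/2$. ∎

The first example shows that the contribution $V/\sqrt M$ in (3) has the right order. The second shows that some dependence on stability must remain when $K=0$, although we do not claim that $BL_\rho$ is optimal. The predictors in the third satisfy the stated assumptions but are not built from a particular attention architecture.

## V. Conclusion

The excess risk of the MOP is controlled by one Lipschitz estimate, two standard concentration inequalities and a union bound. This recovers the bound of [1] under the conditions its proof uses. For fixed source systems the rate is $1/\sqrt{MT}$, up to logarithmic and covering factors. For a newly drawn system there is in general an additional term of order $1/\sqrt M$, which longer trajectories do not remove.
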